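# On the First Success in Fault-Intolerant Process Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Fault-Intolerant Process Planning (SFIPP), a planner picks one of $k$ actions at each of $m$ stages. It wins if every stage succeeds, and otherwise learns only where it first failed. We ask how long it takes to win *once* when the stages are not independent and all we know is that some plan works in a $p$ fraction of the rounds. Blind search takes up to $k^m/p$ rounds. We give an algorithm that needs $(mk)^{\tilde O((k/p)^3)}$ rounds and time, even when an adaptive adversary chooses the outcomes. This is polynomial in the number of stages for every fixed $k$ and $p>0$. We also show that $m^{\Omega(1/p)}$ rounds are necessary, already with two actions and i.i.d. rounds. Hence, for fixed $k$, a first success is possible in polynomially many rounds exactly when $p$ is bounded away from zero.

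## 1 Introduction

Many multi-stage processes are worthless unless every stage goes well. Kaczmarczyk, Choo, Boehmer, Tambe and Xu [KCB+25] introduced SFIPP to model them, with drug discovery and restart-on-failure computer games among their examples. They give regret guarantees when the stages succeed independently.

These examples have two further features. First, one success is often the goal: a compound has to be found once, and a game has to be beaten once. Second, the stages of an attempt share hidden conditions, such as a batch of raw material. An action that usually clears an early stage may then clear it only under conditions that doom a later one.

The deterministic case of [KCB+25] is already a result about the first success. If the outcomes never change and some plan works, their algorithm fails at most $m(k-1)/2$ times in expectation before it wins. We ask what remains of this when *the working plan works only some of the time*. For instance, suppose that it works in one round out of ten, and that the other nine rounds are arranged to mislead the planner. Does the location of the first failure still save us from exponential search? We show that it does.

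### 1.1 Our Contributions

1. We formalize the first-success problem for dependent stages. A simple switching rule solves it when $p>1-1/k$. For smaller $p$, an adversary defeats every deterministic planner.
2. Our main result is a randomized algorithm for every $p>0$. It needs $(mk)^{O(d)}$ rounds and time, where $d=\tilde O((k/p)^3)$ in general and $d=\tilde O(1/p^2)$ for $k=2$. The exponent depends neither on $m$ nor on the number of hidden conditions.
3. We prove a lower bound of $m^{1/(10p)-2}$ rounds. So, for fixed $k$, the optimal exponent of $m$ is $(1/p)^{\Theta(1)}$ as $p\to0$. We do not determine the exact power.

**Outline of paper.** Section 2 defines the problem and discusses earlier work. Section 3 treats large $p$, Section 4 gives the main algorithm, and Section 5 gives the lower bound. The proofs of two lemmas are completed in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbb 1_E$ for the indicator of $E$. The notation $\tilde O$ hides factors logarithmic in $k$ and $1/p$. For a power series $g(w)=\sum_n g_nw^n$, we write $[g]_D=\sum_{n\le D}g_n$.

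## 2 Formalizing the First-Success Problem

There are $m$ stages and $k\ge2$ actions. A *plan* is a vector $x\in[k]^m$. It *passes* a matrix $\mathbf P\in\{0,1\}^{m\times k}$ if $\mathbf P_{s,x_s}=1$ for all $s$.

In round $t$, an adversary fixes a hidden matrix $\mathbf P^t$. The matrix may depend on all earlier rounds, but not on the planner's random choices in round $t$. The planner plays a plan $y$ and succeeds if $y$ passes $\mathbf P^t$. Otherwise it observes the least $s$ with $\mathbf P^t_{s,y_s}=0$.

A sequence $\mathbf P^1,\dots,\mathbf P^T$ is *$p$-feasible* if some plan passes at least $pT$ of its matrices. A distribution over matrices is *$p$-feasible* if some plan passes with probability at least $p$. Let $\tau(m,k,p)$ be the minimax expected round of the first success when the matrices are drawn i.i.d. from an unknown $p$-feasible distribution. The model of [KCB+25] is the special case of independent entries.

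**Example 1.** Let $m=3$ and $k=2$, and draw

$$
\begin{bmatrix}1&0\\1&0\\0&0\end{bmatrix}\text{ with probability }0.9,
\qquad
\begin{bmatrix}0&1\\0&1\\0&1\end{bmatrix}\text{ with probability }0.1 .
$$

Action 1 clears the first stage nine times as often as action 2, and repeating it then always clears the second stage. Yet $(2,2,2)$ is the only plan that ever succeeds.

### 2.1 Connections to Prior Work

**Independent stages.** The algorithms of [KCB+25] run one learner per stage or per stage type. Combinatorial cascading bandits [KWAS15] have the same reward and feedback, and their regret bound gives a first success in $\mathrm{poly}(m,k,1/p)$ rounds under independence. The authors of [KWAS15] identify independence as their strongest assumption and note that it is hard to remove.

**Adversarial bandits.** Treating each plan as an arm [ACFS02] needs no independence, but takes exponentially many rounds in $m$. Exponential lower bounds for nonlinear combinatorial rewards under reward-only feedback appear in [CHW21]. In our problem, such feedback forces $\Omega(k^m)$ rounds even for $p=1$.

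**Corruption-robust reinforcement learning.** These algorithms pay at least the number of corrupted episodes in their regret bounds [LSSS21, WDZ22]. With $(1-p)T$ corrupted rounds and $p<1/2$, that term exceeds $pT$, so it does not guarantee any success.

**Latent MDPs.** A distribution on $M$ matrices is a latent MDP with $M$ contexts. The general learning algorithm of [KMCE24] has an exponent proportional to $M$, and here $M$ can be as large as $2^{mk}$. A lower bound exponential in $M$ is due to [KECM21]. The telescoping decoys in our Lemma 7 are a version of their construction. In our model those decoys alone delay the first success by only $k^{O(1/p)}$ rounds, regardless of $m$. Obtaining $m^{\Omega(1/p)}$ takes a second family of decoys and a random embedding.

**Trial and error.** In [BCZ13], each trial reveals one violated constraint of a hidden instance. That instance stays fixed across trials, whereas ours changes in every round.

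**Tools.** We borrow the following ideas:

- version-space halving [Lit88];
- pseudo-expectations [Las01, Par00] and conditioning them [BRS11];
- online gradient descent [Zin03] and online learning over semidefinite relaxations [HKS12, Chr14];
- truncating a Taylor series after a change of variable, as in [Bar16].

To our knowledge, no earlier result gives a first success in $\mathrm{poly}(m)$ rounds under arbitrary dependence for all fixed $p>0$, even when $k=2$.

## 3 SFIPP with a Mostly Reliable Plan

Consider the rule that keeps its plan between rounds, except that it advances the action at the failing stage cyclically.

**Proposition 2.** *If $p>1-1/k$, this rule succeeds on every $p$-feasible sequence of length $T>m(k-1)/(1-k(1-p))$. If $p\le1-1/k$, then for every deterministic planner and every $T$, there is a $p$-feasible sequence of length $T$ on which the planner never succeeds.*

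*Proof.* Let $x$ pass at least $pT$ matrices. Suppose that the rule fails in every round, and does so $n_s$ times at stage $s$. At least $(n_s-k+1)/k$ of these failures occur at action $x_s$. Hence $(T-m(k-1))/k\le(1-p)T$, which proves the first claim.

For the second claim, let the planner's first-stage action be the only zero of each matrix. A plan that starts with the least-played first action passes at least $(1-1/k)T$ matrices. ∎

## 4 SFIPP with an Occasionally Successful Plan

**Theorem 3.** *Let $k\ge2$ and $p\in(0,1]$. There is an integer*

$$d=O\big((k/p)^3\log k\,\log(2/p)\big),\qquad\text{with } d=O\big(p^{-2}\log(2/p)\big)\text{ if }k=2,$$

*such that the following holds for $N=(mk+1)^{2d}$, every $T\ge N^4$ and every adversary. With probability at least $1-e^{-T/N^3}$, either the sequence of matrices is not $p$-feasible, or Algorithm 1 succeeds in at least $T/N^2$ rounds. Each round takes time $\mathrm{poly}(N,\log T)$.*

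The algorithm keeps a belief over plans and assigns every plan a penalty in each round. The expected penalty is $0$ for a plan that would have passed, and at most about $1$ for any plan. Its average under the belief is about $1$, unless the planner had a noticeable chance of succeeding. A good plan has long-run penalty at most about $1-p$, and a no-regret belief must match this. So many rounds must offer a chance of success.

To construct such a penalty, imagine that the planner could continue after a failure. It could then condition its belief on avoiding each failing action it meets, and a bounded number of these steps would refute most of the belief. The real planner cannot continue, so it *guesses* the list of failing actions. It uses signed weights under which irrelevant guesses cancel in expectation.

**Parameters.** Set

$$\varepsilon=\frac p{32},\qquad r=\frac\varepsilon k,\qquad \eta=\frac r4,\qquad \rho=\begin{cases}r&k=2,\\ r^2&k\ge3,\end{cases}$$

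$$R=\Big\lceil \frac{\ln(1/\varepsilon)}\rho\Big\rceil,\qquad D=\Big\lceil\frac2\eta\ln\frac{3(4k)^R}{\eta^2\varepsilon}\Big\rceil,\qquad d=D+R+1 .$$

Then $d$ has the stated order, and $N\ge d^2\ge1024/p^2$. Since $\ln(1+\eta)\ge\eta/2$,

$$3(4k)^R\eta^{-2}(1+\eta)^{-D}\le\varepsilon. \tag{1}$$

**Beliefs.** A *monomial* of degree $n$ is the indicator that a plan takes prescribed actions at $n$ prescribed stages. A function on $[k]^m$ has degree at most $n$ if it is a linear combination of monomials of degree at most $n$.

A *belief*, or pseudo-expectation, is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le d$. We use three elementary facts.

- **(B1)** If $g\ge0$ depends on at most $d$ stages, then $\tilde{\mathbb E}g=\tilde{\mathbb E}(\sqrt g)^2\ge0$. So pointwise inequalities involving at most $d$ stages are preserved by $\tilde{\mathbb E}$.
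- **(B2)** On functions of degree at most $d$, the form $\tilde{\mathbb E}[gh]$ is a positive semidefinite inner product.
- **(B3)** Identify a belief with its values on the at most $N$ monomials of degree at most $2d$. These values lie in $[-1,1]$ by (B1) and (B2). So the beliefs form a compact convex set $K$ of diameter at most $2\sqrt N$. It contains evaluation at each plan.

**Exclusion lists.** Fix a belief $\tilde{\mathbb E}$. A *list* $F$ is a set of stage–action pairs with distinct stages. Put

$$V_F(x)=\prod_{(s,i)\in F}\mathbb 1_{x_s\ne i},\qquad \mu(F)=\tilde{\mathbb E}V_F .$$

We define admissible lists recursively, starting with the empty list. A *node* is a pair $\nu=(F,s)$, where $F$ is admissible and $s\in[m]$ is later than all stages in $F$. At this node, let

$$q_\nu(i)=\frac{\tilde{\mathbb E}[V_F\mathbb 1_{x_s=i}]}{\mu(F)},\qquad A_\nu=\{i:q_\nu(i)\ge\rho\}.$$

For $h\in A_\nu$, the list $F\cup\{(s,h)\}$ is admissible if its mass $\mu(F)(1-q_\nu(h))$ is at least $\varepsilon$.

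Each added pair multiplies the mass by at most $1-\rho$, so admissible lists have at most $R$ pairs. By (B1), each $q_\nu$ is a probability distribution, and $A_\nu\neq\emptyset$ because $\rho\le1/k$. The family $\mathcal F$ of admissible lists has size at most $(mk+1)^R$.

Given $F\in\mathcal F$ and a stage $j$, let $F_{<j}$ consist of the pairs of $F$ before stage $j$, and write $\nu_j=(F_{<j},j)$. Let $h_j$ be the action that $F$ lists at stage $j$, with $h_j=0$ if there is none.

**Signed weights.** At a node $\nu$, abbreviate $A=A_\nu$, $q=q_\nu$, $\theta=r|A|\le\varepsilon$ and $c=1/(2|A|)$. For $a\in[k]$ and $i\in A$, let

$$\sigma(i\mid a)=\begin{cases}\mathbb 1_{i=a}&a\in A,\\ q(i)/q(A)&a\notin A,\end{cases}\qquad\quad \varphi(w)=\frac{cw}{1-(1-c)w}.$$

Thus $\sigma$ follows a candidate's action if the action is plausible, and substitutes a plausible one otherwise. Define

$$\pi^0_\nu(i\mid a,w)=\frac1{|A|}+(1-\theta)\varphi(w)\Big(\sigma(i\mid a)-\frac1{|A|}\Big),$$

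$$\pi^h_\nu(i\mid a,w)=r\big(\sigma(i\mid a)-\mathbb 1_{i=h}\big)\qquad(h\in A).$$

At $w=1$, these weights sum to $\sigma(i\mid a)$. At $w=0$, the weight $\pi^0_\nu$ does not depend on $a$.

> **Algorithm 1: GuessAndExclude**
>
> Start with the expectation under the uniform distribution on plans. In each of the $T$ rounds:
>
> 1. Compute $\mathcal F$ from the current belief, and draw $F\in\mathcal F$ uniformly.
> 2. Draw $y_j\in A_{\nu_j}$ uniformly and independently for $j\in[m]$. Play $y$.
> 3. If the first failure occurs at a stage $s$ later than all stages in $F$, set
> $$\hat S(x)=|\mathcal F|\,|A_{\nu_s}|\,\mathbb 1_{x_s=y_s}\Big[\prod_{j<s}|A_{\nu_j}|\,\pi^{h_j}_{\nu_j}(y_j\mid x_j,w)\Big]_D .$$
> Otherwise set $\hat S=0$.
> 4. Subtract $2/\sqrt{NT}$ times the coefficient vector of $\hat S$ (from Lemma 4) from the belief, and project onto $K$ in the Euclidean norm.

The truncation in step 3 keeps the penalty polynomially bounded.

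**Lemma 4.** *The function $\hat S$ is a combination of monomials of degree at most $d$ whose coefficients have absolute sum at most $N$.*

*Proof.* A factor with $h_j=0$ has the form $1+\varphi_j(w)\gamma_j(x_j)$ with $|\gamma_j|\le k$. So the coefficients of $\gamma_j$ have absolute sum at most $k^2$. Each of the at most $R$ other factors is a function of $x_j$ bounded by $1$, with absolute coefficient sum at most $k$.

Each $\varphi_j$ has no constant term, and its Taylor coefficients are nonnegative and sum to $1$. Thus $[\prod_{j\in I}\varphi_j]_D$ lies in $[0,1]$ and vanishes when $|I|>D$. Expanding the product gives degree at most $D+R+1$ and absolute coefficient sum at most

$$(mk+1)^R\,k^{R+1}(1+mk^2)^D\le N.\qquad∎$$

Now also fix a matrix $\mathbf P$. Let $S_{\mathbf P}(x)$ be the expectation of $\hat S(x)$ over $F$ and $y$. For a node $\nu=(F,s)$, let

$$B_\nu=\{i\in A_\nu:\mathbf P_{s,i}=0\}.$$

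Call $\mathbf P$ *easy* if there is an $F\in\mathcal F$ such that $B_{\nu_j}\ne A_{\nu_j}$ at every stage $j$, and $B_{\nu_j}\ne\emptyset$ at no more than $D$ stages. On an easy matrix, the algorithm succeeds with probability at least $k^{-D}/|\mathcal F|\ge1/N$.

The next lemma is the core of the analysis.

**Lemma 5.** *For every current belief $\tilde{\mathbb E}$ and every matrix $\mathbf P$:*

*(a) $S_{\mathbf P}(x)=0$ if $x$ passes $\mathbf P$;*

*(b) $|\tilde{\mathbb E}'S_{\mathbf P}|\le1+4\varepsilon$ for every $\tilde{\mathbb E}'\in K$, and in particular $S_{\mathbf P}(x)\le1+4\varepsilon$ for every $x$;*

*(c) $\tilde{\mathbb E}S_{\mathbf P}\ge1-12\varepsilon$ if $\mathbf P$ is not easy.*

*Proof sketch.* The expected penalty is a sum over a tree of nodes with $B_\nu\neq\emptyset$. Its weights decay with depth, uniformly on the disk $|w|\le1+\eta$. We can therefore drop the deep nodes and evaluate the rest at $w=1$. There the weights follow $x$ and charge its first failing plausible action, after which at most a $2\varepsilon$ fraction of the absolute weight remains. This gives (b). For (c), we compare the weights with a random walk that excludes failing actions until the mass of its list drops below $\varepsilon$. The full proof is in Appendix A.1.

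*Proof of Theorem 3.* Let $\tilde{\mathbb E}_t$, $\hat S_t$ and $S_t$ be the belief, penalty and expected penalty in round $t$.

Projected gradient descent with step $\Delta/(G\sqrt T)$ has regret at most $\Delta G\sqrt T$ for linear losses of norm at most $G$ on a compact convex set of diameter at most $\Delta$ [Zin03]. By (B3) and Lemma 4, we can take $\Delta=2\sqrt N$ and $G=N$. Leaving slack for approximate projections, every plan $x$ satisfies

$$\sum_t\big(\tilde{\mathbb E}_t\hat S_t-\hat S_t(x)\big)\le3N^{3/2}\sqrt T\le pT/8 .$$

Each summand lies in $[-2N,2N]$. Given the past and $\mathbf P^t$, its mean is $\tilde{\mathbb E}_tS_t-S_t(x)$. By the Azuma–Hoeffding inequality and a union bound,

$$\sum_t\big(\tilde{\mathbb E}_tS_t-S_t(x)\big)\le pT/4\qquad\text{for all }x, \tag{2}$$

except with probability $k^m\exp(-p^2T/(512N^2))$.

Let $E$ be the number of rounds whose matrix is easy. By the same inequality, there are at least $E/N-pT/(16N)$ successes, except with probability $\exp(-p^2T/(128N^2))$. Since $N\ge1024/p^2$ and $N\ge\ln(k^m+1)$, the two error probabilities total at most $e^{N-2T/N^3}\le e^{-T/N^3}$.

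Suppose that neither error occurs and that $x$ passes at least $pT$ matrices. Lemma 5 gives

$$\sum_tS_t(x)\le(1-p+4\varepsilon)T,\qquad \sum_t\tilde{\mathbb E}_tS_t\ge(1-12\varepsilon)T-2E .$$

With (2) and $16\varepsilon=p/2$, this yields $E\ge pT/8$. So there are at least $pT/(16N)\ge T/N^2$ successes.

It remains to bound the running time. Steps 1–3 enumerate $\mathrm{poly}(N)$ terms. The set $K$ is defined by linear equations and one semidefinite constraint, all of size $\mathrm{poly}(N)$. The uniform distribution has the identity as its moment matrix in an orthonormal product basis. It is therefore at distance at least $N^{-O(1)}$ from the relative boundary of $K$. The ellipsoid method then finds a point of $K$ within $1/T$ of the exact projection in time $\mathrm{poly}(N,\log T)$. This error adds at most $2\Delta/T$ to each squared distance in the analysis of gradient descent. It thus adds at most $N\sqrt T$ to the regret, which the slack covers. ∎

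For i.i.d. matrices from a $p$-feasible distribution, run the algorithm with parameter $p/2$ and restart it every $N^4$ rounds. By Hoeffding's inequality and Theorem 3, each run contains a success with probability at least $1/2$. Hence

$$\tau(m,k,p)\le2N^4=(mk)^{\tilde O((k/p)^3)} . \tag{3}$$

In this setting $p$ need not be known. One can interleave copies with parameters $2^{-j}$, giving copy $j$ a $2^{-j}$ share of the rounds. This multiplies the number of rounds by $O(1/p)$.

## 5 The Exponent Must Grow as Successes Become Rare

**Theorem 6.** *Fix $k\ge2$ and $p\in(0,1/20]$. For all sufficiently large $m$,*

$$\tau(m,k,p)\ge m^{1/(10p)-2}.$$

We first build a short process whose feedback has no low-degree dependence on the hidden plan, and then spread it over $m$ stages.

Consider words over the alphabet $\{*,+,-,0\}$. These letters mean, respectively, that both actions work, only the hidden action works, only the other action works, or neither works. Associate with them the functions

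$$\chi_*(z)=1,\qquad \chi_\pm(z)=\frac{1\pm z}2,\qquad \chi_0(z)=0 .$$

A random word $\omega$ has the multilinear *prefix polynomials* $f_j(z)=\mathbb E\prod_{b\le j}\chi_{\omega_b}(z_b)$, with $f_0=1$.

**Lemma 7.** *For integers $\ell\ge1$ and $H>5\ell$, there is a random word of length $H$ with the following properties.*

*(a) Each $f_j$ is a constant $\kappa_j$ plus terms of degree greater than $\ell$, whose coefficients have absolute sum at most $1$.*

*(b) We have $f_H(1,\dots,1)\ge1/(5\ell+7)$ and $\kappa_H\le2^{-H}(H+1)^\ell$.*

*Proof sketch.* We plant the all-plus word. Then $5\ell$ telescoping decoys hide its first $5\ell$ letters exactly. Beyond that point its low-degree coefficients are small, and parity decoys of constant total weight cancel all of them. The full proof is in Appendix A.2.

*Proof of Theorem 6.* It suffices to treat $k=2$, since additional actions can be made to fail always. Playing such an action is simulated by playing action 1 and discarding the feedback from that stage onward. Set

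$$\ell=\lfloor(1/p-7)/5\rfloor,\qquad H=\lceil5\ell\log_2m\rceil,\qquad n=\lfloor m/H\rfloor .$$

Divide the first $Hn$ stages into $H$ consecutive blocks of size $n$, and draw a hidden plan $x^*$ uniformly at random. In each round, draw a word $\omega$ from Lemma 7. Independently in each block $b$, choose a uniformly random stage and give it the letter $\omega_b$, interpreted relative to $x^*$. All other stages get $*$. The plan $x^*$ passes with probability $f_H(1,\dots,1)\ge p$, so the distribution is $p$-feasible.

Fix a plan $y$. Let $z_s=1$ if $y_s=x^*_s$ and $z_s=-1$ otherwise, and let $\xi_b$ be the average of $z_s$ over block $b$. Given $x^*$, the plan succeeds with probability $f_H(\xi)$. It first fails at a stage $s$ of block $b$ with probability

$$\frac{f_{b-1}(\xi_1,\dots,\xi_{b-1})-f_b(\xi_1,\dots,\xi_{b-1},z_s)}n .$$

Averaged over $x^*$, these probabilities are $\kappa_H$ and $(\kappa_{b-1}-\kappa_b)/n$. They form a feedback distribution $Q$ that does not depend on $y$.

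Over the choice of $x^*$, the $\xi_b$ are independent and $\mathbb E|\xi_b|\le n^{-1/2}$. By Lemma 7(a), each nonconstant term in the probabilities above contains at least $\ell$ of them. So the total variation distance between the true feedback distribution and $Q$ has expectation at most $2Hn^{-\ell/2}$.

Now run any planner on feedback drawn from $Q$. Its plans are then independent of $x^*$. Couple this run with the real run, maximally in each round, until their feedback first differs. The real run has a success within $T$ rounds with probability at most

$$T\big(\kappa_H+2Hn^{-\ell/2}\big)\le T\,m^{-\ell/2+o(1)} .$$

Since $\ell/2>1/(10p)-6/5$, this is below $1/2$ for $T=\lceil2m^{1/(10p)-2}\rceil$ and large $m$. For some $x^*$, the expected round of the first success is therefore at least $T/2$. ∎

Since $\tau$ is nonincreasing in $p$, Theorem 6 and (3) give the following characterization.

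**Corollary 8.** *Fix $k\ge2$ and let $p(m)\in(0,1]$. Then $\tau(m,k,p(m))$ is bounded by a polynomial in $m$ if and only if $\inf_mp(m)>0$.*

## 6 Conclusions

For a fixed number of actions, first-failure feedback avoids exponential search under arbitrary dependence, provided that some plan works a constant fraction of the time. Dependence does have a cost. With independent stages, the number of rounds is polynomial in $m$ and $1/p$ jointly. Without independence, $1/p$ moves into the exponent of $m$.

Several questions remain. For $k=2$, we place the optimal exponent between $\Omega(1/p)$ and $\tilde O(1/p^2)$, and we have not shown that it must grow with $k$. Our algorithm guarantees an inverse-polynomial success rate, so it is not a no-regret algorithm. Its exponent is also too large for practical use, and a simpler method would be valuable.

## A Deferred Proofs

### A.1 Proof of Lemma 5

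Fix $\tilde{\mathbb E}$ and $\mathbf P$. We omit the subscript $\nu$ when the node $\nu=(F,s)$ is clear. At such a node, let

$$u=1-\frac{|B|}{|A|},\qquad v(a)=\sum_{i\in A}\sigma(i\mid a)\mathbf P_{s,i}\in[0,1].$$

By the definition of $\sigma$,

$$1-v(a)=\mathbb 1_{a\in B}+\mathbb 1_{a\notin A}\,\frac{q(B)}{q(A)} . \tag{4}$$

Put $g^h_\nu(a,w)=\sum_{i\in A}\pi^h_\nu(i\mid a,w)\mathbf P_{s,i}$. Explicitly,

$$g^0=u+(1-\theta)\varphi(w)(v(a)-u),\qquad g^h=r\,(v(a)-\mathbf P_{s,h})\quad(h\in A).$$

The event that the first failure occurs at $s$ has indicator $(1-\mathbf P_{s,y_s})\prod_{j<s}\mathbf P_{j,y_j}$. Averaging $\hat S$ over $F$ and the independent $y_j$ therefore gives

$$S_{\mathbf P}(x)=\sum_{\nu=(F,s)}\mathbb 1_{x_s\in B_\nu}\,[W_\nu(x,\cdot)]_D,\qquad W_\nu(x,w)=\prod_{j<s}g^{h_j}_{\nu_j}(x_j,w). \tag{5}$$

**The active tree.** If $B=\emptyset$, then $g^0=1$ and $g^h=0$ for $h\in A$. Call $\nu=(F,s)$ *active* if $B_\nu\ne\emptyset$ and $B_{\nu_j}\ne\emptyset$ at every stage $j$ listed in $F$. Only active nodes contribute to (5). If there are none, then $S_{\mathbf P}=0$ and the empty list shows that $\mathbf P$ is easy, so the lemma holds.

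Otherwise the active nodes form a tree, rooted at the earliest active node with the empty list. At $(F,s)$, *move* $0$ keeps the list and *move* $h\in A$ adds $(s,h)$ to it. Suppose that the resulting list $F'$ is admissible and that $B_{(F',s')}\neq\emptyset$ for some $s'>s$. The move then leads to the child $(F',s')$ with the least such $s'$. In all other cases it leads to no child. The weight $W_\nu$ is the product of the factors $g^h$ of the moves from the root to $\nu$.

Call an active node *shallow* if its depth is less than $D$, and *deep* otherwise. The term of a shallow node in (5) depends on at most $D$ stages.

**Lemma 9.** *At an active node, for all $a\in[k]$ and complex $|w|\le1+\eta$, we have $|g^0(a,w)|\le1-2\eta$, and $|g^h(a,w)|\le r$ for $h\in A$.*

*Proof.* The second bound is immediate. For the first, note that $\eta/c=\theta/2<1$. The pole of $\varphi$ thus lies outside the disk, and

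$$|\varphi(w)|\le\frac{c(1+\eta)}{c(1+\eta)-\eta}\le\frac1{1-\theta/2}.$$

In particular, $(1-\theta)|\varphi(w)|\le1-\theta/2$.

The Möbius map $\varphi$ has real coefficients. So it sends the disk to a disk whose diameter has the endpoints $\varphi(-1-\eta)\in[-c,0]$ and $\varphi(1+\eta)\in[1,2]$. Hence $|1-\varphi(w)|\le1+c$.

Since $g^0$ is affine in $v=v(a)$, it suffices to check $v\in\{0,1\}$. If $v=1$, then

$$|g^0|\le u+(1-\theta/2)(1-u)=1-r|B|/2\le1-2\eta .$$

If $v=0$, we use $u\le1-2c$ to get

$$|g^0|=u\,|\theta+(1-\theta)(1-\varphi(w))|\le(1-2c)(1+c)\le1-c\le1-2\eta.\qquad∎$$

Let $\beta_\nu$ be the product of these bounds over the moves leading to $\nu$. At most $R$ of those moves add a pair, and $kr=4k\eta$. Therefore

$$\sum_{\nu\text{ of depth }n}\beta_\nu\le\sum_{j\le\min(n,R)}\binom nj(kr)^j(1-2\eta)^{n-j}\le(4k)^R(1-\eta)^n. \tag{6}$$

**Lemma 10.** *Let $S^\circ(x)=\sum_{\nu\text{ shallow}}\mathbb 1_{x_s\in B_\nu}W_\nu(x,1)$. Then $|\tilde{\mathbb E}'(S_{\mathbf P}-S^\circ)|\le\varepsilon$ for every $\tilde{\mathbb E}'\in K$.*

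*Proof.* For a shallow node, Lemma 9 and Cauchy's coefficient estimate give

$$\big|W_\nu(x,1)-[W_\nu(x,\cdot)]_D\big|\le\beta_\nu\sum_{n>D}(1+\eta)^{-n}=\frac{\beta_\nu}\eta(1+\eta)^{-D}.$$

By (B1) and (6), the shallow nodes contribute a total error of at most $(4k)^R\eta^{-2}(1+\eta)^{-D}$.

A deep node may involve more than $d$ stages, so we use (B2) instead. Let $\|g\|^2=\tilde{\mathbb E}'g^2$. For a series $G=\sum_nG_n(x)w^n$ whose coefficients up to order $D$ have degree at most $d$, put

$$\mathcal N(G)^2=\sum_{n\le D}(1+\eta)^{2n}\|G_n\|^2 .$$

Let $f(w)$ be a real scalar series, analytic and bounded by $\beta$ on $|w|\le1+\eta$. Then $\mathcal N(fG)\le\beta\,\mathcal N(G)$. Indeed, we can truncate $G$ at order $D$ without changing either side, and apply Parseval's identity on the circle $|w|=1+\eta$ in the complexification of the space in (B2).

Now let $G$ be a partial product of the factors of $W_\nu$. Since $g^0(a,0)$ does not depend on $a$, we have $\deg G_n\le n+R\le d-1$ for $n\le D$. Let $g(x_j,w)$ be the next factor, with bound $\beta$ from Lemma 9. The indicators $\mathbb 1_{x_j=a}$ are disjoint and sum to $1$, so

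$$\mathcal N(gG)^2=\sum_a\mathcal N\big(g(a,\cdot)\mathbb 1_{x_j=a}G\big)^2\le\beta^2\sum_a\mathcal N\big(\mathbb 1_{x_j=a}G\big)^2=\beta^2\mathcal N(G)^2 .$$

By induction, $\mathcal N(W_\nu)\le\beta_\nu$. The Cauchy–Schwarz inequality now gives

$$\Big|\tilde{\mathbb E}'\big[\mathbb 1_{x_s\in B}[W_\nu]_D\big]\Big|\le\sum_{n\le D}\|(W_\nu)_n\|\le\beta_\nu\sum_{n\ge0}(1+\eta)^{-n}\le\frac{2\beta_\nu}\eta .$$

By (6), the deep nodes contribute at most $2(4k)^R\eta^{-2}(1-\eta)^D$. Since $1-\eta\le(1+\eta)^{-1}$, inequality (1) completes the proof. ∎

From now on, all weights are evaluated at $w=1$, and $v_\nu$ stands for $v_\nu(x_s)$.

*Proof of Lemma 5(a).* If $x$ passes $\mathbf P$, every indicator in (5) vanishes. ∎

*Proof of Lemma 5(b).* We have $g^0=\theta u+(1-\theta)v\ge0$ and $\sum_{h\in A}|g^h|=\theta\big((1-u)v+u(1-v)\big)$. Thus

$$|g^0|+\sum_{h\in A}|g^h|=v+2\theta u(1-v)\le1-(1-2\varepsilon)(1-v).$$

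For a shallow node $\nu$, this implies

$$(1-2\varepsilon)(1-v_\nu)|W_\nu|\le|W_\nu|-\sum_{\nu'\text{ child of }\nu}|W_{\nu'}| .$$

This inequality involves at most $D$ stages, so (B1) applies. Summing over the shallow nodes telescopes to

$$\sum_{\nu\text{ shallow}}\tilde{\mathbb E}'\big[(1-v_\nu)|W_\nu|\big]\le\frac1{1-2\varepsilon}\le1+3\varepsilon. \tag{7}$$

By (4), $\mathbb 1_{x_s\in B_\nu}\le1-v_\nu$. Hence $|\tilde{\mathbb E}'S^\circ|\le1+3\varepsilon$, and Lemma 10 gives the claim. ∎

*Proof of Lemma 5(c).* Consider a random walk that starts at the root. At a shallow node, it makes each move $h\in B$ with probability $r$, and move $0$ with the remaining probability $1-r|B|$. It stops when its move does not lead to a shallow node. The walk does not depend on $x$.

Let $\lambda_\nu$ be the probability of reaching $\nu$. Since $1-r|B|\le1-2\eta$, we have $\lambda_\nu\le\beta_\nu$. Let $U_\nu(x)\in[0,1]$ be the product of $v_{\nu'}$ over the proper ancestors $\nu'$ of $\nu$. Because $v(h)=0$ for $h\in B$, we have $U_\nu\le V_F$ whenever the walk can reach $\nu=(F,s)$.

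*Comparison with the walk.* Observe that

$$g^0=(1-r|B|)\,v+\theta u(1-v),\qquad g^h=rv\quad(h\in B).$$

Thus $W_\nu\ge\lambda_\nu U_\nu\ge0$ when $\lambda_\nu>0$. Whether or not $\lambda_\nu$ is positive, it follows that $W_\nu\ge2\lambda_\nu U_\nu-|W_\nu|$. With (B1) and (7), this gives

$$\tilde{\mathbb E}S^\circ\ge2Z-(1+3\varepsilon),\qquad\text{where } Z=\sum_{\nu\text{ shallow}}\lambda_\nu\,\tilde{\mathbb E}\big[U_\nu\mathbb 1_{x_s\in B_\nu}\big]. \tag{8}$$

We claim that $Z\ge1-4\varepsilon$. Let $U_{\rm end}$ be the product of $v_\nu$ over all shallow nodes that the walk visits. Summing over those nodes, every run satisfies $1=\sum_\nu U_\nu(1-v_\nu)+U_{\rm end}$. Taking expectations and using (4), we get $1=Z+Z_1+Z_2$, where

$$Z_1=\mathbb E_{\rm walk}\tilde{\mathbb E}\,U_{\rm end},\qquad Z_2=\sum_{\nu\text{ shallow}}\lambda_\nu\,\frac{q_\nu(B_\nu)}{q_\nu(A_\nu)}\,\tilde{\mathbb E}\big[U_\nu\mathbb 1_{x_s\notin A_\nu}\big].$$

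*Bounding $Z_1$.* The walk can stop in three ways.

1. Its last move creates an inadmissible list $F'$. Then $\tilde{\mathbb E}U_{\rm end}\le\mu(F')<\varepsilon$.
2. It reaches depth $D$. By (6) and (1), this has probability at most $\varepsilon$. Also $\tilde{\mathbb E}U_{\rm end}\le1$.
3. Its final list is admissible and no later stage has $B\ne\emptyset$. Along this list, the stages with $B\ne\emptyset$ are exactly the visited ones, and there are at most $D$ of them. Since $\mathbf P$ is not easy, one of them has $B=A$. There $v\equiv0$, so $U_{\rm end}=0$.

Hence $Z_1\le2\varepsilon$.

*Bounding $Z_2$ for $k\ge3$.* At a reachable node,

$$\tilde{\mathbb E}[U_\nu\mathbb 1_{x_s\notin A}]\le\mu(F)(1-q(A))\le k\rho\,\mu(F),\qquad q(A)\ge1-k\rho\ge\tfrac12 .$$

One step of the walk decreases $\mu(F)$ by $r\,q(B)\mu(F)$ in expectation. The mass starts at $1$ and stays nonnegative, so $\sum_{\nu\text{ shallow}}\lambda_\nu q_\nu(B_\nu)\mu(F)\le1/r$. Therefore $Z_2\le2k\rho/r=2\varepsilon$.

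*Bounding $Z_2$ for $k=2$.* A node contributes only if $|A|=1$. Then $B=A$ and $v\equiv0$, so $U$ vanishes at all its descendants. Each run of the walk thus contains at most one contributing node, which contributes at most $\rho$. Again $Z_2\le2\varepsilon$.

This proves the claim. By (8), $\tilde{\mathbb E}S^\circ\ge1-11\varepsilon$, and Lemma 10 gives $\tilde{\mathbb E}S_{\mathbf P}\ge1-12\varepsilon$. ∎

### A.2 Proof of Lemma 7

Let $L=5\ell$, $a_b=(1+z_b)/2$ and $z^I=\prod_{b\in I}z_b$. We build a finite measure on words from three parts and then normalize it.

**The planted word.** The all-plus word has weight $1$. Its $j$th prefix polynomial is $a_1\cdots a_j=2^{-j}\sum_{I\subseteq[j]}z^I$.

**Telescoping decoys.** For each $b\in[L]$, give weight $1$ to the word that has $*$ before position $b$, $-$ at position $b$, $+$ at positions $b+1,\dots,L$, and $0$ afterwards. For $j\le L$, these words together contribute

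$$(L-j)+\sum_{b\le j}(1-a_b)a_{b+1}\cdots a_j=L-j+1-a_1\cdots a_j .$$

For $j>L$ they contribute nothing.

**Parity decoys.** For each $I\subseteq[H]$ with $1\le|I|\le\ell$, let $e=\max(L+1,\max I)$. Give total weight $2^{|I|+1-e}$ to the following random word.

1. Put independent uniform signs on $I$, and $*$ on the other positions up to $e$.
2. If the product of the signs is $+1$, overwrite position $e$ with $0$.
3. Independently make each position after $e$ equal to $*$ or $0$, with equal probability.

For $j<e$, the prefix polynomial of this word is the constant $2^{-|I\cap[j]|}$. For $j\ge e$, it is $2^{e-j}\,2^{-|I|-1}(1-z^I)$, so its weighted contribution is $2^{-j}(1-z^I)$.

Using $2^i\le4^\ell2^{-i}$ for $i\le\ell$, the parity decoys have total weight at most

$$\sum_{e>L}2^{1-e}\sum_{i\le\ell}\binom ei2^i\le2\cdot4^\ell\sum_{e>L}(3/4)^e=6\,(243/256)^\ell\le6 .$$

The whole measure therefore has mass between $1$ and $5\ell+7$.

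For $j\le L$, the three parts sum to a constant. For $j>L$, the parity decoys with $I\subseteq[j]$ cancel all terms of degrees $1,\dots,\ell$ of the planted word, and the other parity decoys contribute constants. The remaining nonconstant part is

$$2^{-j}\sum_{I\subseteq[j],\,|I|>\ell}z^I,$$

whose coefficients sum to at most $1$. At $j=H$, the constant term is $2^{-H}\sum_{i\le\ell}\binom Hi\le2^{-H}(H+1)^\ell$. The planted word makes the value at $(1,\dots,1)$ at least $1$. Dividing by the total mass proves both claims. ∎
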